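# A SHORT PROOF OF SELF-CONCORDANCE FOR A BARRIER ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira showed that $\sum_{i=1}^n(2x_i-1)[\ln x_i-\ln(1-x_i)]$ is a $(3/2)n$-self-concordant barrier for the hypercube $[0,1]^n$. Their argument locates the extrema of a transcendental function by computer. We replace that step by the Cauchy–Schwarz inequality in the plane and the bound $\cosh t\ge 1+t^2/2$. The resulting proof needs no critical points, no numerical values and no results from the theory of barriers. Its equality case shows that the least parameter of this barrier is $(1+\lambda^2)n$, where $\lambda=\max_t t/\cosh t$. We also derive directly the $O(n\ln(n\mu_0/\epsilon))$ iteration bound of their long step algorithm for linear programs, given a fixed reduction parameter and a nearly centered, strictly feasible starting point.

**Keywords:** Interior point methods, self-concordant barrier, barrier parameter, Cauchy–Schwarz inequality.

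## 1 Introduction

In the theory of Nesterov and Nemirovskii [7], the cost of following the central path is governed by the parameter of a self-concordant barrier. Every convex body in $\mathbb R^n$ has barriers with parameter $n$, such as the universal barrier (Lee and Yue [5]) and the entropic barrier (Bubeck and Eldan [1], Chewi [2]). For any other proposed barrier, the parameter has to be estimated separately.

Papa Quiroz and Oliveira [8] proposed a barrier for the hypercube whose Hessian is diagonal with entries $x_i^{-2}(1-x_i)^{-2}$. Their main theorem [8, Theorem 4.1] gives it the parameter $3n/2$. The only earlier proof known to us is the one in the June 2004 preprint of [8], to which all our references point; we have not compared it with the journal version. That proof reduces the question to one variable, differentiates the ratio to be bounded, solves the resulting transcendental equation with Matlab, and evaluates the ratio at the two computed roots. It then appeals to the product rule of [7]. Can the constant $3/2$ be obtained without studying this ratio at all?

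It can. The identity $(2z-1)^2+4z(1-z)=1$, which makes the Hessian so simple, also provides a unit vector in the plane. The ratio is an inner product with that vector, and two lines, (3.3) and (3.4) below, bound it. These two lines are our contribution to the proof. The derivative formulas and the third order estimate are those of [8]. The passage to $n$ variables is the usual product argument of [7], which we write out.

The paper is organized as follows. Section 2 fixes the problem and the barrier. Section 3 contains the whole proof of the main theorem, followed by the determination of the least parameter. Section 4, which is not needed for the main theorem, applies it to linear optimization.

### 1.1 Notation

1. $e=(1,\dots,1)\in\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm.
2. $\nabla^kB(x)[h,\dots,h]$ is the $k$-th derivative of $t\mapsto B(x+th)$ at $t=0$.
3. $\|h\|_x=(\nabla^2B(x)[h,h])^{1/2}$.

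## 2 The problem and the barrier function

The barrier of [8] is designed for minimization over a set

$$F=\{x\in\mathbb R^n: Ax=b,\ 0\le x\le e\}.$$

We write $F^0=F\cap(0,1)^n$. The barrier does not depend on $A$ or $b$. It is defined on $(0,1)^n$ by

$$B(x)=\sum_{i=1}^n\beta(x_i),\qquad \beta(z)=(2z-1)\ln\frac{z}{1-z}. \tag{2.1}$$

## 3 A self-concordant barrier

We use the definition of [7], in the form adopted in [8].

**Definition 3.1** *Let $Q\subset\mathbb R^n$ be nonempty, open and convex, and let $\nu>0$. A function $B:Q\to\mathbb R$ is a $\nu$-self-concordant barrier on $Q$ if:*

1. *$B$ is of class $C^3$ and tends to $+\infty$ at the boundary of $Q$;*
2. *$B$ is convex;*
3. *$|\nabla^3B(x)[h,h,h]|\le 2\|h\|_x^3$ for all $x\in Q$, $h\in\mathbb R^n$;*
4. *$|\nabla B(x)[h]|\le\sqrt\nu\,\|h\|_x$ for all $x\in Q$, $h\in\mathbb R^n$.*

**Theorem 3.1** (Papa Quiroz and Oliveira) *For every $n\ge1$, the function (2.1) is a $(3/2)n$-self-concordant barrier on $(0,1)^n$.*

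**Proof.** For $z\in(0,1)$ put

$$s=2z-1,\qquad q=z(1-z),\qquad \ell=\ln\frac z{1-z}.$$

Then $s'=2$, $q'=-s$, $\ell'=1/q$, and

$$s^2+4q=1. \tag{3.1}$$

Differentiating $\beta=s\ell$ gives

$$\beta'=\frac{s+2q\ell}{q},\qquad \beta''=\frac{s^2+4q}{q^2}=\frac1{q^2},\qquad \beta'''=\frac{2s}{q^3}. \tag{3.2}$$

Thus $\beta$ is smooth and convex. It is also nonnegative and tends to $+\infty$ at $0$ and $1$, so conditions 1 and 2 hold.

From $\cosh t\ge1+t^2/2$ and the arithmetic–geometric mean inequality,

$$\frac1{\sqrt q}=2\cosh\frac\ell2\ \ge\ 2+\frac{\ell^2}4\ \ge\ \sqrt2\,|\ell|. \tag{3.3}$$

Hence Cauchy–Schwarz for the vectors $(s,2\sqrt q)$ and $(1,\sqrt q\,\ell)$ gives

$$(s+2q\ell)^2\ \le\ (s^2+4q)(1+q\ell^2)\ =\ 1+q\ell^2\ \le\ \frac32. \tag{3.4}$$

Now let $x\in(0,1)^n$ and $h\in\mathbb R^n$. Write $s_i,q_i,\ell_i$ for the values at $z=x_i$, and set $u_i=h_i/q_i$. By (3.2), $\|h\|_x=\|u\|$. Since $|s_iu_i|\le\|u\|$,

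$$|\nabla^3B(x)[h,h,h]|=2\Big|\sum_i s_iu_i^3\Big|\le2\|u\|^3,$$

and by (3.4) and Cauchy–Schwarz,

$$|\nabla B(x)[h]|=\Big|\sum_i(s_i+2q_i\ell_i)u_i\Big|\le\sqrt{\frac{3n}2}\,\|u\|.$$

These are conditions 3 and 4. ■

The Cauchy–Schwarz step in (3.4) loses nothing at the worst point, so it also gives the exact parameter.

**Proposition 3.1** *Let $\lambda=\max_{t\in\mathbb R}t/\cosh t$. The least $\nu$ for which (2.1) is a $\nu$-self-concordant barrier on $(0,1)^n$ is $(1+\lambda^2)n$.*

**Proof.** By the equality in (3.3), $q\ell^2=(t/\cosh t)^2$ with $t=\ell/2$, so the maximum of $q\ell^2$ on $(0,1)$ is $\lambda^2$. We may therefore replace $3/2$ by $1+\lambda^2$ in the preceding proof.

At a maximizer $z_*$ we have $\ell\ne0$ and $0=(q\ell^2)'=\ell(2-s\ell)$, so $s\ell=2$. Then $(s,2\sqrt q)=s\,(1,\sqrt q\,\ell)$, and $(s+2q\ell)^2=1+\lambda^2$. Consequently, for $x=z_*e$ and $h=e$, condition 4 is an equality with $\nu=(1+\lambda^2)n$. ■

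The number $\lambda=0.6627\ldots$ is the classical Laplace limit constant, and it is known that $\sqrt{1+\lambda^2}=1.19967\ldots$ is the positive root of $t\tanh t=1$; see Finch [4]. This identifies the value $1.19968$ computed in [8]. The quantity $q\ell^2$ is also familiar as the variance of the surprisal of a Bernoulli distribution. Its maximum, and the equation $s\ell=2$ for the maximizer, appear in Reeb and Wolf [9, Theorem 8 and Remark 9].

## 4 Application to Linear Optimization

Assume that $F^0\neq\emptyset$ and consider $v^*=\min\{c^Tx:x\in F\}$. Put $\nu=3n/2$ and, for $\mu>0$,

$$\phi_\mu(x)=\frac{c^Tx}{\mu}+B(x).$$

The Newton direction at $x\in F^0$ is the vector $p\in\ker A$ such that $\nabla^2B(x)[p,d]=-\nabla\phi_\mu(x)[d]$ for all $d\in\ker A$. We call $x$ *$\mu$-centered* if $\|p\|_x<1/3$. An *inner step* replaces $x$ by the minimizer of $\phi_\mu$ on $\{x+\alpha p:\alpha>0\}\cap F^0$.

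### 4.1 Properties Near the Central Path

The following estimates are of a standard kind; see den Hertog [3] and Nesterov [6, Chapter 4], whose methods we follow. We include their proofs so that this section rests on Theorem 3.1 alone.

**Lemma 4.1** *Let $x\in F^0$ and $\mu>0$. If $x$ is not $\mu$-centered, an inner step lowers $\phi_\mu$ by more than $1/22$. If $x$ is $\mu$-centered, then*

$$\phi_\mu(x)-\phi_\mu(y)\le\frac13\quad\text{for all }y\in F^0, \tag{4.1}$$

$$c^Tx-v^*\le\mu\Big(\nu+\frac53\sqrt\nu\Big). \tag{4.2}$$

**Proof.** Let $d\in\ker A$ with $\|d\|_x=1$, and put $\psi(t)=\phi_\mu(x+td)$. Since $|d_i|\le x_i(1-x_i)$, we have $x+td\in F^0$ for $0\le t<1$. Also $\psi'(0)\ge-\|p\|_x$, with equality when $d=p/\|p\|_x$.

Condition 3 says that $(\psi'')^{-1/2}$ is $1$-Lipschitz, and $\psi''(0)=1$. Hence $(1+t)^{-2}\le\psi''(t)\le(1-t)^{-2}$, and two integrations give

$$t-\ln(1+t)\ \le\ \psi(t)-\psi(0)-t\psi'(0)\ \le\ -t-\ln(1-t). \tag{4.3}$$

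The lower bounds hold for all $t\ge0$ with $x+td\in F^0$, and the upper bounds for $0\le t<1$.

If $\|p\|_x\ge1/3$, take $d=p/\|p\|_x$ and $t=1/4$. The upper bound in (4.3) shows that the decrease is at least $\frac13-\ln\frac43>\frac1{22}$.

Suppose now that $\|p\|_x<1/3$. Any $y\ne x$ in $F^0$ has the form $x+td$ with $t>0$. The lower bound in (4.3) gives

$$\phi_\mu(x)-\phi_\mu(y)\le\ln(1+t)-\frac{2t}3\le\ln\frac32-\frac13<\frac13,$$

which proves (4.1).

Condition 4 says that the positive function $\exp(-B/\nu)$ is concave. So, for $y\in F^0$ and $0<\tau<1$, the point $y_\tau=(1-\tau)x+\tau y$ satisfies

$$B(y_\tau)-B(x)\le-\nu\ln(1-\tau)\le\frac{\nu\tau}{1-\tau}.$$

Apply (4.1) to $y_\tau$, divide by $\tau$, and choose $\tau=1/(1+\sqrt\nu)$. Since $\nu\ge1$,

$$\frac{c^T(x-y)}\mu\le\frac1{3\tau}+\frac\nu{1-\tau}=\frac{1+\sqrt\nu}3+\nu+\sqrt\nu\le\nu+\frac53\sqrt\nu.$$

As $F^0$ is dense in $F$, this proves (4.2). ■

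### 4.2 The Algorithm and its Complexity

The long step algorithm of [8] takes $\epsilon>0$, $\theta\in(0,1)$, $\mu_0>\epsilon/(6n)$ and a $\mu_0$-centered point $x\in F^0$. It starts with $\mu=\mu_0$. As long as $\mu>\epsilon/(6n)$, it performs an *outer iteration*: it replaces $\mu$ by $(1-\theta)\mu$ and then makes inner steps until $x$ is $\mu$-centered.

**Theorem 4.1** *With these inputs, the algorithm stops at a point $x\in F^0$ with $c^Tx-v^*\le\epsilon$, after at most*

$$\left[\frac{22}3+\frac{22\,\theta}{1-\theta}\left(\frac{3n}2+\frac53\sqrt{\frac{3n}2}\right)\right]\left\lceil\frac1\theta\ln\frac{6n\mu_0}\epsilon\right\rceil \tag{4.4}$$

*inner steps in total.*

**Proof.** Let $x$ be $\mu$-centered and $\mu'=(1-\theta)\mu$. For every $y\in F^0$, (4.1) and (4.2) give

$$\phi_{\mu'}(x)-\phi_{\mu'}(y)=\phi_\mu(x)-\phi_\mu(y)+\frac\theta{1-\theta}\,\frac{c^T(x-y)}\mu\le\frac13+\frac\theta{1-\theta}\Big(\nu+\frac53\sqrt\nu\Big).$$

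Each inner step lowers $\phi_{\mu'}$ by more than $1/22$, so the first factor in (4.4) bounds the number of inner steps in one outer iteration. The second factor bounds the number of outer iterations, because $(1-\theta)^k\le\exp(-k\theta)$. At termination, (4.2) gives $c^Tx-v^*\le\frac83\nu\mu=4n\mu\le\epsilon$. ■

The first factor in (4.4) is smaller than the bound of [8, Theorem 7.2]. We thus recover the $O(n\ln(n\mu_0/\epsilon))$ estimate of [8, Theorem 7.3] for fixed $\theta$, with the count of outer iterations rounded up to an integer.

## 5 Concluding Remarks

The constant $3/2$ splits as $1+\frac12$. The term $1$ comes from the identity (3.1), and the term $\frac12$ from the quadratic Taylor bound for $\cosh$. Only the second can be improved, and Proposition 3.1 shows that its best value is $\lambda^2$.

The results of [8] on Riemannian geometry and on the limit of the central path do not depend on the barrier parameter, and we have not treated them here.
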